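\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gap}{\mathtt{Gap}}
\newcommand{\Tl}{T_{\lambda}}

\title{On the convergence rate of the Contracting proximal point algorithm:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Contracting proximal point algorithm (PPA) of Zhang, Li and Xia
for a maximally monotone operator $T$. Their main theorem states that, under
summable errors, the Yosida residual $\|\Tl(\cdot)\|$ and the gap function
$\Gap(\cdot)$ at the $n$th iterate are at most $O(1/A_n)$, where $A_n$ is the
sum of the weights. First, we prove this theorem by one summation by parts,
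which bounds the two metrics together. The proof needs no auxiliary lemma and no
bound on the iterates. It allows arbitrary positive weights and gives explicit
constants. Second, the same computation gives the rates of the Sublinear and the
Linear Contracting PPA. Third, we deduce that all three methods converge for all
of their original parameter choices. In particular, the Contracting PPA
converges strongly without any modification.
\end{abstract}

\section{Introduction}
Throughout, $T$ is a maximally monotone operator on a real Hilbert space
$\mathcal H$, and its zero set $Z:=T^{-1}(0)$ is nonempty. The problem under
study is
\begin{equation}\label{P}
\text{find } x\in\mathcal H \text{ with } 0\in Tx .
\end{equation}
For a fixed $\lambda>0$, we write
\[
J_{\lambda T}=(I+\lambda T)^{-1},\qquad \Tl=\frac1\lambda(I-J_{\lambda T})
\]
for the resolvent and the Yosida regularization. The map $\Tl$ is single-valued,
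monotone and continuous on $\mathcal H$, and its zero set is $Z$; see
\cite{BC}. As in \cite{ZLX}, an approximate solution $x$ is assessed by upper
bounds on two metrics:
\begin{itemize}
\item the residual $\|\Tl(x)\|$;
\item $\Gap(x):=\sup\{\ip{x-y}{\Tl(y)}:\|y-x_0\|\le D\}$, where $x_0$ is the
starting point and $D>0$.
\end{itemize}

\subsection{Prior works}
With a constant resolvent index, the classical PPA \cite{Rock} reduces the
residual at the rate $O(1/\sqrt k)$ \cite{BL}. Kim \cite{Kim} accelerated this
to $O(1/k)$. Lieder \cite{Lieder} obtained the same rate for the iteration of
Halpern \cite{Halpern},
\[
z_{k+1}=\frac1{k+2}z_0+\frac{k+1}{k+2}Nz_k ,
\]
where $N$ is nonexpansive. Diakonikolas \cite{Dia} analyzed this iteration with
a potential made of the squared residual and the inner product of the residual
with $z_k-z_0$. Continuous-time counterparts are given in \cite{RYY,SPR}. More
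recently, computer searches have produced short potential proofs for Kim's
method with exact resolvents and a constant index, both for the residual
\cite{Yoon} and for the saddle gap \cite{Simple}. Inexact Halpern iterations are
treated in \cite{Dia,Liang,Yang}, in some cases under weaker error conditions
than the one used below. The rates in these works concern anchoring coefficients
of order $1/k$.

Starting from the contracting proximal method of Doikov and Nesterov \cite{DN},
Zhang, Li and Xia \cite{ZLX} introduced the Contracting PPA, which we recall in
Section \ref{S2}. It admits arbitrary weights $a_k\ge\varepsilon>0$ and summable
errors. With $A_n=a_0+\dots+a_n$, their main theorem
\cite[Section 3, Theorem 2]{ZLX} is
\begin{equation}\label{ZLXrate}
\|\Tl(x_n)\|\le O(1/A_n),\qquad \Gap(x_n)\le O(1/A_n).
\end{equation}
Theirs is the only proof we know in this generality. It has four stages:
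\begin{enumerate}
\item derive a recursion for the potential
$A_k\ip{x_k-x}{\Tl(x_k)}+\frac12\|v_k-x\|^2$, where $x$ is a free point and
$\{v_k\}$ is an extrapolated sequence;
\item sum it at a solution, and apply a discrete Gronwall lemma from \cite{AP}
to bound $\{v_k\}$;
\item return to the iteration to transfer this bound to the residual;
\item sum the recursion again, at a general $x$, to bound the gap.
\end{enumerate}
Convergence of the iterates is left unproved for this method in \cite{ZLX}. To
obtain weak convergence, that paper adds the Sublinear and the Linear Contracting
PPA, and analyzes each with a further potential.

\subsection{Contributions}
\begin{itemize}
\item We prove \eqref{ZLXrate} directly; see Theorem \ref{main} in Section
\ref{S2}. We use the iteration in summed form and test it against the increments
of the weighted residual. This produces one inequality whose left side consists
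of the two quantities we want to bound. The intermediate estimate of $\{v_k\}$,
its transfer to the residual and the second summation all disappear (Table
\ref{tab}). The assumptions of \cite{ZLX} that $a_k\ge\varepsilon$ and that $Z$
is bounded are not needed.
\item In Section \ref{S3}, the same computation gives the rates of both variants
at once.
\item In Section \ref{S4}, we show that the Contracting PPA converges strongly.
We also recover the weak convergence theorems of \cite{ZLX} without their extra
restrictions on the parameters.
\end{itemize}
Section \ref{S2} is complete in itself and uses nothing from the later sections
or the Appendix.

\begin{table}[ht]
\centering\small
\caption{Two proofs of the rates \eqref{ZLXrate}, in the notation of Section
\ref{S2}}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}\hline
 & Zhang, Li and Xia \cite{ZLX} & This paper\\\hline
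Equation tested & the iteration \eqref{it} & its summed form $u_k+v_k=s_k$\\
Test vector & $v_{k+1}-x$, with $x$ free & $u_k-u_{k-1}$\\
Intermediate bound & $\{v_k\}$, by a Gronwall lemma & none\\
Residual and gap & two further arguments & both read off from \eqref{key}\\\hline
\end{tabular}
\end{table}

\section{Contracting PPA: a direct proof of acceleration}\label{S2}
We begin with the method of \cite{ZLX}, stated for arbitrary positive weights.

\begin{framed}
\noindent{\bf Contracting PPA \cite{ZLX}.}

\noindent Choose $x_{-1}=x_0\in\mathcal H$, weights $a_k>0$, and tolerances
$\delta_k\ge0$ with $\sum_{k\ge0}\delta_k<+\infty$. Put $A_{-1}=0$ and, for
$k\ge0$,
\begin{equation}\label{v}
A_k=A_{k-1}+a_k,\qquad v_k=\frac{A_kx_k-A_{k-1}x_{k-1}}{a_k}.
\end{equation}
For $k\ge0$, the point $x_{k+1}$ solves
\begin{equation}\label{it}
0=A_{k+1}\Tl(x_{k+1})-A_k\Tl(x_k)+v_{k+1}-v_k+g_k
\end{equation}
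with an error $\|g_k\|\le\delta_k$.
\end{framed}

\begin{theorem}\label{main}
Let $x_*\in Z$ and $C:=\|x_0+a_0\Tl(x_0)-x_*\|+2\sum_{k\ge0}\delta_k$. For every
$n\ge0$, the Contracting PPA satisfies
\[
\|\Tl(x_n)\|\le\frac{2C}{A_n},\qquad
\Gap(x_n)\le\frac{4C^2+(D+\|x_0-x_*\|)^2}{2A_n}.
\]
\end{theorem}

\begin{proof}
Since $v_k$ is an affine combination of $x_k$ and $x_{k-1}$, we may move the
origin to $x_*$. Set $u_k:=A_k\Tl(x_k)$ and $s_k:=u_k+v_k$. Then $u_{-1}=0$,
$s_0=x_0+a_0\Tl(x_0)$, and \eqref{it} says that $s_{k+1}=s_k-g_k$.

By \eqref{v}, the vectors $A_k(v_k-x_k)$ and $A_{k-1}(v_k-x_{k-1})$ both equal
$\frac{A_kA_{k-1}}{a_k}(x_k-x_{k-1})$. The monotonicity of $\Tl$ therefore gives
$\ip{u_k}{v_k-x_k}\ge\ip{u_{k-1}}{v_k-x_{k-1}}$, that is,
\begin{equation}\label{mono}
\ip{u_k}{x_k}-\ip{u_{k-1}}{x_{k-1}}\le\ip{u_k-u_{k-1}}{v_k}.
\end{equation}
Add the elementary inequality
\begin{equation}\label{square}
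\tfrac12\|u_k\|^2-\tfrac12\|u_{k-1}\|^2\le\ip{u_k-u_{k-1}}{u_k},
\end{equation}
and sum over $k=0,\dots,n$. With $M_n:=\max_{k\le n}\|u_k\|$, summation by parts
yields
\begin{equation}\label{key}
\tfrac12\|u_n\|^2+\ip{u_n}{x_n}
\le\sum_{k=0}^n\ip{u_k-u_{k-1}}{s_k}
=\ip{u_n}{s_n}+\sum_{k=0}^{n-1}\ip{u_k}{g_k}\le CM_n ,
\end{equation}
where the last step uses $\|s_n\|\le\|s_0\|+\sum_k\delta_k$.

As $\Tl(0)=0$, we have $\ip{u_k}{x_k}\ge0$ for all $k$. So \eqref{key}, taken at
an index where $M_n$ is attained, gives $\frac12M_n^2\le CM_n$. Thus $M_n\le2C$,
which is the first claim. For every $y$, monotonicity and \eqref{key} now give
\[
A_n\ip{x_n-y}{\Tl(y)}\le\ip{u_n}{x_n-y}
\le\ip{u_n}{x_n}+\tfrac12\|u_n\|^2+\tfrac12\|y\|^2\le2C^2+\tfrac12\|y\|^2 .
\]
The supremum over $\|y-x_0\|\le D$ is the second claim.
\end{proof}

\begin{rem}[Origin of the ingredients]
Inequality \eqref{mono} is also the use of monotonicity that underlies the
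potential recursion in \cite{ZLX}. Without errors, \eqref{key} contains
$\frac12\|u_n\|^2+\ip{u_n}{x_n-s_0}\le0$, a weighted form of the Halpern
inequality of \cite{Dia,RYY,SPR}. Passing to the largest term is a standard
device in energy estimates, and it is one way to prove Gronwall-type lemmas. The
saving here comes from applying these tools to $u_k$ itself, with the errors
viewed as a motion of the anchor $s_k$.
\end{rem}

\begin{rem}[The factor $2$ in the residual bound is optimal]
View $\mathbb C$ as a real Hilbert space and let $Tx=\mathrm i\omega x$ with
$\omega>0$. Then $\Tl(x)=\kappa x$, where
$\kappa=\mathrm i\omega/(1+\mathrm i\lambda\omega)$. Take $x_0\ne0$,
$a_k\equiv1$ and $\delta_k\equiv0$. Here $u_k-u_{k-1}=\kappa v_k$, so
$v_n=(1+\kappa)^{-n-1}s_0$ and $\|u_n\|/C=|1-(1+\kappa)^{-n-1}|$. For
$\omega=\pi/(n+1)$, this ratio tends to $|1-e^{-\mathrm i\pi}|=2$ as
$n\to\infty$.
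\end{rem}

\section{Sublinear and Linear Contracting PPA: the rates}\label{S3}
The two variants in \cite{ZLX} add damping terms to \eqref{it}. We treat them
together through the following scheme.

\begin{framed}
\noindent{\bf Damped Contracting PPA.}

\noindent Choose $v_0=x_0\in\mathcal H$, $\beta\ge0$, $W_k>0$ and
$\tau_k\in(0,1]$ such that
\[
\theta_k:=1-(1-\tau_k)W_{k+1}/W_k\in[0,1]\qquad(k\ge0).
\]
For $k\ge0$, the points $x_{k+1}$ and $v_{k+1}$ solve
\begin{align}
x_{k+1}&=(1-\tau_k)x_k+\tau_kv_{k+1},\label{avg}\\
0&=W_{k+1}\big(\Tl(x_{k+1})-(1-\tau_k)\Tl(x_k)\big)
+v_{k+1}-v_k+\beta(x_{k+1}-x_k)+g_k,\label{it2}
\end{align}
where $\|g_k\|\le\delta_k$ and $\sum_{k\ge0}\delta_k<+\infty$.
\end{framed}

The three accelerated methods of \cite{ZLX} are the following special cases.
\begin{itemize}
\item[(a)] \emph{Contracting PPA:} $W_k=A_k$, $\tau_k=a_{k+1}/A_{k+1}$ and
$\beta=0$. Here $\theta_k=0$.
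\item[(b)] \emph{Sublinear Contracting PPA:} $\tau_k=1/(ak+1)$, $W_0=1$ and
$W_{k+1}=\tau_k^{-p}$, where $p\ge1$ and $0<ap\le1$. Here $\theta_0=1$. For
$k\ge1$ we have $\tau_k/\tau_{k-1}=1-a\tau_k\in[\frac12,1]$, so Bernoulli's
inequality gives
\begin{equation}\label{theta}
\theta_k=\frac{(1-a\tau_k)^p-1+\tau_k}{(1-a\tau_k)^p}
\ge(1-ap)\tau_k\ge\frac{1-ap}{2}\,\tau_{k-1}\ge0 .
\end{equation}
\item[(c)] \emph{Linear Contracting PPA:} $\tau_k=\tau\in(0,1)$ and
$W_k=(1-\eta\tau)^{-k}$, where $\eta\in(0,1]$. Here
$\theta_k=(1-\eta)\tau/(1-\eta\tau)$.
\end{itemize}

\begin{theorem}\label{rates}
For the Damped Contracting PPA, the sequences $\{x_k\}$ and $u_k:=W_k\Tl(x_k)$
are bounded, and
\begin{equation}\label{sum}
\sum_{k\ge0}\theta_k\ip{u_k}{x_k-x_*}<+\infty\qquad\text{for every }x_*\in Z.
\end{equation}
Consequently, $\|\Tl(x_k)\|$ and $\Gap(x_k)$ are at most $O(1/W_k)$. This is
$O(1/k^p)$ in case \textup{(b)} and $O((1-\eta\tau)^k)$ in case \textup{(c)}.
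\end{theorem}

\begin{proof}
Move the origin to $x_*$, so that $\ip{u_k}{x_k}\ge0$. Set $U_{-1}:=0$ and, for
$k\ge0$,
\begin{equation}\label{defs}
h_k:=\sum_{i=0}^{k-1}\theta_iu_i,\qquad U_k:=u_k+h_k+\beta x_k,\qquad
s_k:=U_k+v_k .
\end{equation}
Then $U_{k+1}-U_k=u_{k+1}-(1-\theta_k)u_k+\beta(x_{k+1}-x_k)$, and \eqref{it2}
again says that $s_{k+1}=s_k-g_k$. By \eqref{avg}, the vector
$v_{k+1}-x_{k+1}=(1-\tau_k)(v_{k+1}-x_k)$ is a nonnegative multiple of
$x_{k+1}-x_k$. Hence, using monotonicity in the first line,
\begin{align*}
\ip{u_{k+1}-(1-\theta_k)u_k}{v_{k+1}}
&\ge\ip{u_{k+1}}{x_{k+1}}-(1-\theta_k)\ip{u_k}{x_k},\\
\ip{x_{k+1}-x_k}{v_{k+1}}&\ge\ip{x_{k+1}-x_k}{x_{k+1}}
\ge\tfrac12\|x_{k+1}\|^2-\tfrac12\|x_k\|^2 .
\end{align*}
Add $\beta$ times the second line to the first, and sum. Since
$\ip{U_0}{v_0}=\ip{u_0}{x_0}+\beta\|x_0\|^2$, we obtain
\[
\sum_{k=0}^n\ip{U_k-U_{k-1}}{v_k}\ge\sum_{k=0}^{n-1}\theta_k\ip{u_k}{x_k}.
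\]
Now add \eqref{square}, written for $U_k$, and sum by parts as in \eqref{key}.
With $C':=\|s_0\|+2\sum_k\delta_k$, this gives
\begin{equation}\label{key2}
\tfrac12\|U_n\|^2+\sum_{k=0}^{n-1}\theta_k\ip{u_k}{x_k}
\le\ip{U_n}{s_n}+\sum_{k=0}^{n-1}\ip{U_k}{g_k}\le C'\max_{k\le n}\|U_k\|.
\end{equation}
As before, $\|U_n\|\le2C'$ for all $n$, and \eqref{sum} follows.

Thus $v_k=s_k-U_k$ is bounded. So is $x_k$, which is a convex combination of
$v_0,\dots,v_k$. The convex combination
$h_{k+1}=(1-\theta_k)h_k+\theta_k(U_k-\beta x_k)$ then shows that $h_k$ is
bounded, and hence so is $u_k=U_k-h_k-\beta x_k$. Finally, monotonicity gives
\begin{equation}\label{gapres}
\Gap(x_k)\le(D+\|x_k-x_0\|)\,\|\Tl(x_k)\|,
\end{equation}
which proves the rate of the gap.
\end{proof}

\section{Guaranteed convergence of the three methods}\label{S4}
Convergence of the iterates now follows by familiar arguments. Part (1) below
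uses the standard reasoning for Halpern-type methods \cite{Xu02,Xu06}. Part (2)
subtracts the estimates at two cluster points, in the manner of Opial
\cite{Opial}. Jang and Ryu \cite{JR} used a similar reduction to a scalar
recursion for Nesterov's method.

\begin{theorem}\label{conv}
Consider the Damped Contracting PPA with $W_k\to+\infty$ and
$\sum_k\tau_k=+\infty$.
\begin{itemize}
\item[\textup{(1)}] If $\sum_k\theta_k<+\infty$, then $\{x_k\}$ converges
strongly to a solution of \eqref{P}.
\item[\textup{(2)}] If $\theta_{k+1}\ge c\tau_k$ for some $c>0$ and all $k$,
then $\{x_k\}$ converges weakly to a solution of \eqref{P}.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{rates}, $\{x_k\}$ is bounded and $\Tl(x_k)\to0$. Its weak
cluster points therefore lie in $Z$, by Lemma \ref{closed}. Put
$z_k:=u_k+v_k+\beta x_k$. Then \eqref{it2} reads
\begin{equation}\label{z}
z_{k+1}=z_k-\theta_ku_k-g_k .
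\end{equation}

\noindent Proof of (1). Since $\{u_k\}$ is bounded, \eqref{z} shows that $z_k$
converges strongly. Call the limit $(1+\beta)z$. A translation shifts $z$ in the
same way as $x_k$, so we may move the origin to the projection of $z$ onto $Z$.
Then $\ip zq\le0$ for all $q\in Z$, and hence $\limsup_k\ip{z_k}{x_k}\le0$. Also
$\ip{v_k}{x_k}\le\ip{z_k}{x_k}$, because $\ip{u_k}{x_k}\ge0$. Applying
$\|b+b'\|^2\le\|b\|^2+2\ip{b'}{b+b'}$ to \eqref{avg}, we find
\[
\|x_{k+1}\|^2\le(1-\tau_k)\|x_k\|^2+2\tau_k\ip{z_{k+1}}{x_{k+1}} .
\]
Lemma \ref{xu} gives $x_k\to0$.

\smallskip
\noindent Proof of (2). Let $q,q'$ be weak cluster points and set $e:=q-q'$. The
number $\ip{u_k}{e}$ is the difference of the nonnegative numbers
$\ip{u_k}{x_k-q'}$ and $\ip{u_k}{x_k-q}$. So \eqref{sum} gives
$\sum_k\theta_k|\ip{u_k}{e}|<+\infty$. By \eqref{z}, $\ip{z_k}{e}$ has a limit,
which we call $(1+\beta)\ell$. Set $\xi_k:=\ip{x_k}{e}-\ell$. Substituting
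$v_{k+1}=z_{k+1}-u_{k+1}-\beta x_{k+1}$ into \eqref{avg} yields
\[
(1+\beta\tau_k)\xi_{k+1}=(1-\tau_k)\xi_k
+\tau_k\big(\ip{z_{k+1}}{e}-(1+\beta)\ell\big)-\tau_k\ip{u_{k+1}}{e}.
\]
Hence
\[
|\xi_{k+1}|\le(1-\tau_k)|\xi_k|+\tau_k\,o(1)
+c^{-1}\theta_{k+1}|\ip{u_{k+1}}{e}|,
\]
and Lemma \ref{xu} gives $\xi_k\to0$. Therefore $\ip qe=\ip{q'}e=\ell$, that is,
$q=q'$. A bounded sequence with only one weak cluster point converges weakly.
\end{proof}

\begin{corollary}\label{cor}
If $A_k\to+\infty$, the Contracting PPA converges strongly to the projection of
$x_0+a_0\Tl(x_0)-\sum_{k\ge0}g_k$ onto $Z$. For every $\beta\ge0$, the Sublinear
and the Linear Contracting PPA converge weakly to a point of $Z$. Their
convergence is strong when $ap=1$ and when $\eta=1$, respectively.
\end{corollary}

\begin{proof}
In case (a), $\tau_k<1$ and $\prod_{k<n}(1-\tau_k)=A_0/A_n\to0$, so
$\sum_k\tau_k=+\infty$. Part (1) of Theorem \ref{conv} applies, and its proof
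identifies the limit. In cases (b) and (c), clearly $W_k\to+\infty$ and
$\sum_k\tau_k=+\infty$. If $ap<1$ in (b), or $\eta<1$ in (c), the formulas for
$\theta_k$ show that part (2) applies. If $ap=1$, a Taylor expansion in
\eqref{theta} gives $\theta_k=O(\tau_k^2)=O(1/k^2)$. If $\eta=1$, then
$\theta_k=0$. Part (1) applies in these last two cases.
\end{proof}

The weak convergence results of \cite[Sections 4 and 5]{ZLX} require $\beta>0$,
together with $ap<1$ or $\eta<1$. They are thus contained in Corollary
\ref{cor}.

\begin{rem}[The unaccelerated method]
The choice $\tau_k=1$, $\beta=0$, $W_k=a_k\ge\varepsilon$ is the inexact PPA for
$\Tl$ studied in \cite[Section 2]{ZLX}, and its properties follow as well. Here
$\theta_k=1$, so $\{x_k\}$ is bounded and converges weakly by Theorems
\ref{rates} and \ref{conv}. Moreover, $U_k-U_{k-1}=u_k$. Keeping the slack
$\frac12\|U_k-U_{k-1}\|^2$ of \eqref{square} in \eqref{key2} gives
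$\sum_k\|u_k\|^2<+\infty$. Hence $x_k-x_{k+1}=u_{k+1}+g_k$ is square summable and
$\|\Tl(x_k)\|=o(1/a_k)$. Without errors, monotonicity gives
$\ip{\Tl(x_{k+1})-\Tl(x_k)}{\Tl(x_{k+1})}\le0$. The residual is then
nonincreasing, and so $\|\Tl(x_n)\|^2\sum_{k=1}^na_k^2\le\sum_k\|u_k\|^2$. Both
residual rates pass to the gap by \eqref{gapres}. Finally,
\[
\sum_{k=1}^na_k\ip{x_k-y}{\Tl(y)}
\le\sum_{k=1}^n\ip{u_k}{x_k-x_*}+\ip{U_n-U_0}{x_*-y},
\]
and the right side is bounded uniformly in $n$ and in $\|y-x_0\|\le D$. This is
the ergodic rate $O(1/\sum_{k=1}^na_k)$ for the gap.
\end{rem}

\section{Conclusion}
In summed form, the Contracting PPA says that the weighted residual and the
extrapolated point add up to an anchor that moves only by the errors. Testing
this relation against the increments of the weighted residual proves the
$O(1/A_n)$ rates for $\|\Tl(\cdot)\|$ and $\Gap(\cdot)$ in one estimate. The only
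properties of $\Tl$ used are its monotonicity and the existence of a zero. The
same estimate covers the sublinear and linear variants. It also shows that their
damping terms are not needed for convergence, since the original method already
converges strongly.

\appendix
\section{Some auxiliary results}
These two published facts are used only in Section \ref{S4}.

\begin{lemma}[{\cite[Propositions 20.38 and 23.39]{BC}}]\label{closed}
Let $F:\mathcal H\to\mathcal H$ be maximally monotone, for example $F=\Tl$. Then
$F^{-1}(0)$ is closed and convex. If $y_j\rightharpoonup y$ and $F(y_j)\to0$,
then $F(y)=0$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 2.5]{Xu02}}]\label{xu}
Let $r_k\ge0$ satisfy $r_{k+1}\le(1-\tau_k)r_k+\tau_kb_k+d_k$. Assume that
$\tau_k\in[0,1]$, $\sum_k\tau_k=+\infty$, $\limsup_kb_k\le0$, $d_k\ge0$ and
$\sum_kd_k<+\infty$. Then $r_k\to0$.
\end{lemma}

\end{document}
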